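\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{Exact Accuracy Region for Tracking a Bounded-Acceleration Target with Acceleration-Limited Networked Robots under Sampled Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a networked robotic system can track a target under periodically sampled interaction over a fixed digraph. The target has an unknown bounded acceleration, and its position and velocity are sampled without noise. For robots with an acceleration limit and a target with no speed bound, an explicit necessary and sufficient condition is given for a pair of ultimate position and velocity error bounds to be attainable by a deterministic algorithm. Every such pair is attained by a distributed controller-estimator algorithm (DCEA) whose sliding-mode input uses only bounds on the robot model. If the target speed is also bounded, the condition remains sufficient, and it becomes necessary as the sampling period $h$ tends to zero. Without an acceleration limit, for a target with acceleration bound $\gamma$ and speed bound at least $\gamma dh$, the infimum of the position error at $d$ hops from the target is $\gamma d^2h^2/2$. Worked examples illustrate the trade-off between the two errors.
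\end{abstract}

\section{Introduction}

Cooperative manipulation, convoying and surveillance all ask a networked robotic system (NRS) to follow a moving target that only some of the robots observe. Under continuous interaction, a manoeuvring target can be tracked with vanishing error \cite{Mei,Ye}. Intermittent and delayed interaction has been treated in \cite{Abd} for teams that settle at a common constant velocity. When the target manoeuvres and the interaction is sampled, some error must remain, and the question is how small it can be.

Ge, Guan, Hu, He and Liao \cite{Ge} posed this problem for Euler-Lagrange robots on a digraph. They gave two DCEA that bring the position and velocity errors into balls of radii $\rho_1$ and $\rho_2$. Their position radius is at least proportional to the sampling period $h$, whatever the gains. Related hybrid algorithms for signed digraphs appear in \cite{Ding}. For estimation alone, the best result known to us is the distributed differentiator of \cite{Ald1}. On undirected graphs it has position and velocity errors of orders $h^2$ and $h$, with unspecified constants. Optimal worst-case constants are known for the derivative estimate at a single node \cite{Hai,Ald2}.

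An estimate, however, is not a motion. The velocity of a robot must be the derivative of its position, and its acceleration is limited. Such constraints are present in pursuit games with delayed information \cite{Shinar}, where the cost is a terminal miss distance. They are also present in planner-tracker designs \cite{Herbert,Schweidel}, where error bounds are computed numerically for a reference whose current state is known. To our knowledge, the attainable pairs $(\rho_1,\rho_2)$ in the problem of \cite{Ge} have not been determined, even for one robot.

Let the target have speed bound $\gamma_1$ and acceleration bound $\gamma$. Consider a robot at $d$ hops from it with acceleration limit $U>\gamma$. For noise-free samples and deterministic algorithms, the contributions are the following.
1) In place of the sufficient bounds of \cite{Ge,Ald1}, we obtain an explicit function $\Psi$ such that, for $\gamma_1=\infty$, a pair is attainable if and only if $\rho_1\ge\Psi(\rho_2,U)$ (Theorems \ref{t1} and \ref{t2}). For $\gamma_1<\infty$ the condition is sufficient for every $h$ and gives the exact constants as $h\to0$ (Theorem \ref{t3}).
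2) In the setting of \cite{Ge}, which has no acceleration limit, the infimum of $\rho_1$ is $\gamma d^2h^2/2$ whenever $\gamma dh\le\gamma_1<\infty$. It is compatible with every $\rho_2>(2d-1)\gamma h$. If instead $\rho_2=c\gamma h$ with $d<c<2d-1$, the infimum is $(2d-1-c)\gamma_1h+O(h^2)$ (Theorem \ref{t4}).
3) If only an upper bound on the age of time-stamped samples is known, and $\gamma_1=\infty$, we determine the attainable region up to its boundary (Theorem \ref{t5}). This allows switching graphs, aperiodic sampling, delays and losses.

\textsl{Notations:}
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\mathbf 1$ is the vector of ones. We write $[a]_+=\max\{a,0\}$, and ${\rm sat}_c(a)$ for the projection of $a$ onto $[-c,c]$. Signals with jumps are left continuous, and $f(t^+)$ is a right limit. Bounds on second derivatives hold almost everywhere. A minimum or infimum over the empty set is $+\infty$.

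\section{Problem Formulation and Preliminaries}

\subsection{\sc Dynamic Models and Control Problem}

Robot $i\in\{1,\dots,n\}$ obeys
\begin{equation}\label{EL}
\mathcal M_i(q_i)\ddot q_i+\mathcal C_i(\dot q_i,q_i)\dot q_i+\mathcal G_i(q_i)=\tau_i+\tau_{id},\qquad t\ge0,
\end{equation}
with position $q_i\in\mathbb R^m$, input $\tau_i$ and measurable disturbance $\tau_{id}$. The coefficients are smooth and have the usual properties, with known positive constants.
\begin{enumerate}[(P1)]
\item $\mathcal M_i$ is symmetric and $\lambda_{im}I\le\mathcal M_i\le\lambda_{iM}I$.
\item $\dot{\mathcal M}_i-2\mathcal C_i$ is skew-symmetric.
\item $\|\mathcal C_i(\eta,q_i)\|_2\le\lambda_{ic}\|\eta\|_2$, $\|\mathcal G_i\|_2\le\lambda_{ig}$ and $\|\tau_{id}\|_2\le\lambda_{id}$.
\end{enumerate}
The target satisfies $\dot\varepsilon_0=\upsilon_0$, $\dot\upsilon_0=a_0$, where $a_0$ is measurable and unknown.

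Nodes exchange messages only at the times $t_k=kh$, $k\ge0$. The target sends $(\varepsilon_0(t_k),\upsilon_0(t_k))$. As in \cite{Ge}, a message sent at $t_k$ is formed before those arriving at $t_k$ are read. An \emph{algorithm} is any deterministic causal rule by which each robot forms its input and its messages from its own state history and the messages received. It must determine a unique motion, with $\dot q_i$ locally absolutely continuous.

\begin{definition}\label{d1}
Let $U\in(0,\infty]$. A pair $(\rho_1,\rho_2)\in[0,\infty)^2$ is $U$-attainable for robot $i$ if some algorithm guarantees $\|\ddot q_i\|_\infty\le U$ on $[0,\infty)$ and
\[
\limsup_{t\to\infty}\|q_i-\varepsilon_0\|_\infty\le\rho_1,\qquad
\limsup_{t\to\infty}\|\dot q_i-\upsilon_0\|_\infty\le\rho_2
\]
for all initial states, all disturbances allowed by P3 and all targets allowed by A1 below.
\end{definition}

The control problem is to find the attainable pairs and an algorithm that attains them. The case $U=\infty$ is that of \cite{Ge}. The Euclidean radii used there are covered in Remark \ref{r2}.

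\subsection{\sc Graph Theory and Lemmas}

The interaction digraph has nodes $0,1,\dots,n$, where node $0$ is the target. Let $\mathcal N_i$ be the set of nodes from which robot $i$ receives messages. Let $d_i$ be the length of a shortest directed path from $0$ to $i$. We make two assumptions.
\begin{enumerate}[({A}1)]
\item $\|\upsilon_0\|_\infty\le\gamma_1$ and $\|a_0\|_\infty\le\gamma$, where $\gamma_1\in(0,\infty]$ and $\gamma>0$ is known.
\item The digraph is fixed and has a spanning tree rooted at node $0$.
\end{enumerate}
From now on robot $i$ is fixed, and we write $d=d_i$ and $T=dh$. The sample taken at $t_j$ cannot affect robot $i$ before $t_{j+d-1}$, and $q_i,\dot q_i$ are continuous. Hence, for any algorithm with fixed initial robot states and disturbances,
\begin{equation}\label{causal}
q_i \text{ on }[0,t_k]\text{ is determined by }(\varepsilon_0,\upsilon_0)\text{ on }[0,t_k-T],\qquad k\ge d .
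\end{equation}

For $\gamma<U<\infty$ and $\rho_2\ge0$, put
\[
\alpha=U-\gamma,\quad \beta=U+\gamma,\quad \mu=\frac{\alpha\beta}{4U},\quad
\mathcal Z=\{z:\ 2\gamma T-\rho_2\le z\le\gamma T\}.
\]
For $z\in\mathcal Z$ let $\bar z=2\gamma T-z$, so that $z\le\gamma T\le\bar z\le\rho_2$. On $[0,h]$ define
\begin{equation}\label{floor}
\begin{gathered}
w(s)=2\gamma(T-h+s),\qquad g(s)=\max\{w(s)-\rho_2,\ z-\beta(h-s)\},\\
\phi(s)=\max\{z-\alpha s,\ g(s)\}.
\end{gathered}
\end{equation}
The function $g$ is increasing and $g(h)=z$. Thus $\phi\le z$ and $\phi(0)=\phi(h)=z$. We extend $\phi$ with period $h$.

\begin{definition}
The sampled braking distance is
\[
B_z(v)=\sup_{t\ge0}\int_0^t\max\{v-\alpha s,\ \phi(s)\}\,ds,\qquad v\in\mathbb R .
\]
The associated radii are $R(z)=\frac12\big[\gamma T^2+B_z(z)+B_z(\bar z)\big]$ and $\Psi(\rho_2,U)=\inf_{z\in\mathcal Z}R(z)$.
\end{definition}

The quantity $B_z(v)$ is the ground lost to a fully accelerating target whose velocity exceeds the robot's by $v$, if this excess may never drop below $\phi$. It can be evaluated in terms of
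\begin{equation}\label{J}
J_z(\ell)=z\ell-\mu\ell^2+\frac1{4\mu}\Big[\frac{\alpha^2\ell}{2U}-(\rho_2-\bar z)\Big]_+^2,\qquad
\ell_z(v)=h\Big\lceil\frac{v-z}{\alpha h}\Big\rceil-\frac{v-z}{\alpha}.
\end{equation}

\begin{lemma}\label{l1}
Let $\gamma<U<\infty$ and, in 1)--3), $z\in\mathcal Z$.
\begin{enumerate}[1)]
\item $B_z$ is convex and nondecreasing, and $B_z(v)\ge[v]_+^2/(2\alpha)$. It is lower semicontinuous jointly in $(v,z,\rho_2,U)$.
\item $\int_0^h\max\{v-\alpha s,\phi(s)\}\,ds+B_z(\max\{v-\alpha h,z\})\le B_z(v)$.
\item $J_z(h)=\int_0^h\phi(s)\,ds$. The function $B_z$ is finite everywhere if $J_z(h)\le0$, and infinite everywhere otherwise. In the finite case, $B_z(v)=v^2/(2\alpha)+[J_z(\ell_z(v))]_+$ for $v\ge z\ge0$.
\item $\Psi$ is lower semicontinuous, the infimum defining it is attained when finite, and
\begin{equation}\label{Psi}
\Psi(\rho_2,U)=\frac{\gamma T^2}{2}\,\frac{U}{U-\gamma}
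+\min_{\substack{z\in\mathcal Z,\ z\ge0\\ J_z(h)\le0}}
\left\{\frac{(\gamma T-z)^2}{2(U-\gamma)}+\frac12\big[J_z(\ell_z(\bar z))\big]_+\right\}.
\end{equation}
\end{enumerate}
\end{lemma}

For the lower bounds, ultimate error bounds must be turned into bounds that hold at all times. Let $\mathcal P(\gamma_1)$ be the set of scalar functions $p$ on $[0,\infty)$ with $p(0)=\dot p(0)=0$, $|\dot p|\le\gamma_1$ and $\gamma$-Lipschitz derivative.

\begin{definition}
A $(\rho_1,\rho_2,U)$-tracker on $\mathcal P(\gamma_1)$ is a map $\mathcal S$ with two properties. First, $q=\mathcal Sp$ has a locally absolutely continuous derivative and satisfies $|q-p|\le\rho_1$, $|\dot q-\dot p|\le\rho_2$ and $|\ddot q|\le U$ on $[0,\infty)$. Second, if $k\ge d$ and $p=p'$ on $[0,t_k-T]$, then $\mathcal Sp=\mathcal Sp'$ on $[0,t_k]$.
\end{definition}

\begin{lemma}\label{l2}
If $(\rho_1,\rho_2)$ is $U$-attainable, where $U\le\infty$, then a $(\rho_1+\epsilon,\rho_2+\epsilon,U)$-tracker on $\mathcal P(\gamma_1)$ exists for every $\epsilon>0$.
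\end{lemma}

The two lemmas are proved in Appendices \ref{a1} and \ref{a2}.

\section{Optimal Target Tracking over Sampled Interaction}

\subsection{\sc Distributed Controller-Estimator Algorithm}

Robot $i$ chooses $U\in(\gamma,\infty)$, $\rho_2$, and $z\in\mathcal Z$ with $J_z(h)\le0$. Its DCEA consists of an estimator, a reference generator and a controller.

\emph{Estimator.} The robot stores an estimate $(\varepsilon_i,\upsilon_i)$ and its age $\sigma_i$, with $\sigma_i(0)=\infty$ and $\sigma_0\equiv0$. They evolve by
\begin{equation}\label{est}
\left\{\begin{array}{l}
\dot\varepsilon_i=\upsilon_i,\quad\dot\upsilon_i=0,\quad\dot\sigma_i=1,\qquad t\in(t_k,t_{k+1}],\\[2pt]
(\varepsilon_i,\upsilon_i,\sigma_i)(t_k^+)=(\varepsilon_j,\upsilon_j,\sigma_j)(t_k),\qquad
j\in\arg\min_{\iota\in\mathcal N_i\cup\{i\}}\sigma_\iota(t_k).
\end{array}\right.
\end{equation}
Induction on $k$ shows that $\sigma_j(t_k)=d_jh$ for $k\ge d_j$, and $\sigma_j(t_k)=\infty$ otherwise. So robot $i$ is first informed at $t^\circ=T-h$, and it then reads $T$ from its age. For $t=t_k+s$ with $t_k\ge t^\circ$ and $0<s\le h$,
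\begin{equation}\label{age}
\sigma_i=T-h+s,\qquad \upsilon_i=\upsilon_0(t-\sigma_i),\qquad \varepsilon_i=\varepsilon_0(t-\sigma_i)+\sigma_i\upsilon_i .
\end{equation}

\emph{Reference generator.} Each coordinate is treated separately, so the signals here are scalars. Define the envelopes $p^\pm=\varepsilon_i\pm\gamma\sigma_i^2/2$. For a reference $r$, let
\[
x^+=p^+-r,\qquad x^-=r-p^-,\qquad F^\pm=x^\pm+B_z(\dot x^\pm).
\]
The reference starts at $t^\circ$ with $(r,\dot r)$ equal to the newly received $(\varepsilon_i,\upsilon_i)$. On each period it follows
\begin{equation}\label{gen}
\left\{\begin{array}{l}
\dot r(t_k+s)=\dot r(t_k)+{\rm sat}_{Us}\big(\upsilon_i(t_k^+)+\theta\,b(s)-\dot r(t_k)\big),\qquad 0\le s\le h,\\[2pt]
b(s)=\tfrac12w(s)-g(s)=\min\{\rho_2-\tfrac12w(s),\ \gamma T-z+U(h-s)\}.
\end{array}\right.
\end{equation}
Here $\theta$ is the smallest minimizer on $[-1,1]$ of $\max\{F^+(t_{k+1}),F^-(t_{k+1})\}$. Both values are continuous in $\theta$. They are known at $t_k^+$, since they are taken before the next update.

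The robot does not start on $r$, so a transition is needed. Let $\tilde r$ be a second reference, generated with $((U+\gamma)/2,\,2\gamma T,\,0)$ in place of $(U,\rho_2,z)$. This choice is allowed because it gives $\phi\le0$. Let $\tilde R$ be its value of $R$. The command is $\xi(t)=q_i(0)+t\dot q_i(0)$ for $t\le t^\circ$. For $s=t-t^\circ\ge0$ it is
\begin{equation}\label{cmd}
\xi=r+e^{-\kappa s}(\tilde r-r)+e^{-2\kappa s}\big[\eta_0+(\eta_1+2\kappa\eta_0)s\big],
\end{equation}
where $\eta_0=\xi(t^\circ)-r(t^\circ)$, $\eta_1=\dot q_i(0)-\dot r(t^\circ)$, and $\kappa$ is the positive root of
\begin{equation}\label{kappa}
\kappa^2\big(R(z)+\tilde R+12|\eta_0|\big)+\kappa\big(2\rho_2+4\gamma T+4|\eta_1|\big)=\alpha/2 .
\end{equation}

\emph{Controller.} Let $\xi_i\in\mathbb R^m$ collect the commands. Put $\nu_i=\dot\xi_i-(q_i-\xi_i)$ and $\zeta_i=\dot q_i-\nu_i$. The input is
\begin{equation}\label{ctrl}
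\begin{gathered}
\tau_i=-\mathcal K_i\,\zeta_i/\|\zeta_i\|_2,\\
\mathcal K_i=1+\lambda_{iM}\big(\sqrt m\,U+\|\dot q_i-\dot\xi_i\|_2\big)+\lambda_{ic}\|\dot q_i\|_2\|\nu_i\|_2+\lambda_{ig}+\lambda_{id},
\end{gathered}
\end{equation}
and solutions are understood in the sense of Filippov \cite{Fil}.

\begin{remark}
The separation into estimator and controller follows \cite{Ge}. Copying the freshest estimate is the freshness-index idea of \cite{Mitra}, and (\ref{ctrl}) is a standard sliding-mode law \cite{Slotine}. Keeping an uncertainty set inside a tube by an invariance argument goes back to \cite{Bert}. The new elements are the function $B_z$, the generator (\ref{gen}) and the matching lower bounds.
\end{remark}

\subsection{\sc Analysis of the Algorithm}

\begin{thm}\label{t1}
Let A1--A2 hold, and let $\gamma<U<\infty$, $z\in\mathcal Z$ and $J_z(h)\le0$. Under DCEA (\ref{est})--(\ref{ctrl}), robot $i$ satisfies $\|\ddot q_i\|_\infty\le U$ on $[0,\infty)$ and
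\[
\|q_i-\varepsilon_0\|_\infty\le R(z)+\delta(t),\qquad
\|\dot q_i-\upsilon_0\|_\infty\le\rho_2+\delta(t),
\]
where $\delta(t)\to0$ exponentially, at a rate that depends on the initial states.
\end{thm}

\begin{pf}
We work in one coordinate and write $R=R(z)$ and $B=B_z$.

\emph{Step 1: the envelopes.} By (\ref{age}), $p^\pm$ is the motion that starts from the stored sample and has acceleration $\pm\gamma$. Hence $p^-\le\varepsilon_0\le p^+$ and $\dot p^-\le\upsilon_0\le\dot p^+$, which gives
\begin{equation}\label{env}
|r-\varepsilon_0|\le\max\{x^+,x^-\},\qquad |\dot r-\upsilon_0|\le\max\{\dot x^+,\dot x^-\}.
\end{equation}
At the time when a new sample was taken, its position and velocity lay between those of the two old parabolas. The old and new parabolas have the same accelerations. Thus none of $x^\pm$, $\dot x^\pm$, $F^\pm$ increases at an update.

We prove by induction that, for all $t_k\ge t^\circ$,
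\begin{equation}\label{inv}
\dot x^\pm(t_k^+)\le\bar z,\qquad F^\pm(t_k^+)\le R .
\end{equation}
At $t^\circ$ we have $x^\pm\le\gamma T^2/2$ and $\dot x^\pm\le\gamma T\le\bar z$. Convexity gives $2B(\gamma T)\le B(z)+B(\bar z)$, so (\ref{inv}) holds there.

\emph{Step 2: velocities during a period.} Assume (\ref{inv}) at $t_k$ and put $v^\pm=\dot x^\pm(t_k^+)$. Since $\dot p^\pm=\upsilon_i\pm w/2$, the law (\ref{gen}) with any $\theta\in[-1,1]$ reads
\begin{equation}\label{med}
\dot x^\pm(t_k+s)=\max\big\{v^\pm-\alpha s,\ \min\{\chi^\pm(s),\,v^\pm+\beta s\}\big\},\qquad \chi^\pm=\tfrac12w\mp\theta b .
\end{equation}
The function $b$ is nonnegative, decreasing and $U$-Lipschitz, and $b(h)=\gamma T-z$. In particular $\dot r$ is the median of three $U$-Lipschitz functions, so $|\ddot r|\le U$. Moreover $\chi^\pm\le w/2+b\le\rho_2$ and $\chi^\pm(h)\le\bar z$. As $v^\pm\le\bar z\le\rho_2$, (\ref{med}) yields
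\begin{equation}\label{vel}
\dot x^\pm\le\rho_2\ \text{ on }(t_k,t_{k+1}],\qquad \dot x^\pm(t_{k+1})\le\bar z .
\end{equation}

\emph{Step 3: the end of the period.} At $t_{k+1}$ we have $x^++x^-=\gamma T^2$ and $\dot x^++\dot x^-=z+\bar z$. By (\ref{vel}), both velocities lie in $[z,\bar z]$. Convexity of $B$ then gives
\begin{equation}\label{sum}
F^+(t_{k+1})+F^-(t_{k+1})\le2R\qquad\text{for every }\theta\in[-1,1].
\end{equation}
For $\theta=1$ we have $\chi^+=g\le\phi$, so $\dot x^+(t_k+s)\le\max\{v^+-\alpha s,\phi(s)\}$. Parts 1) and 2) of Lemma \ref{l1} give $F^+(t_{k+1})\le F^+(t_k^+)\le R$. In the same way, $\theta=-1$ gives $F^-(t_{k+1})\le R$.

The sets $\{\theta:F^+(t_{k+1})\le R\}$ and $\{\theta:F^-(t_{k+1})\le R\}$ are therefore closed and nonempty. By (\ref{sum}) they cover $[-1,1]$, so they intersect. Thus the selected $\theta$ satisfies $F^\pm(t_{k+1})\le R$. With (\ref{vel}) and Step 1, this proves (\ref{inv}) at $t_{k+1}$.

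\emph{Step 4: positions during the period.} Fix a sign and omit it. The function $\chi$ is increasing if the coefficient of $b$ in it is negative, and is nonnegative otherwise. Hence $\psi(s)=\min\{\chi(s),v+\beta s\}$ stays nonnegative once it is nonnegative.

If $\psi(s)\ge0$, then $\dot x\ge0$ on $[t_k+s,t_{k+1}]$, and so $x(t_k+s)\le x(t_{k+1})\le F(t_{k+1})\le R$. If $\psi(s)<0$, then $\dot x(t_k+s')\le[v-\alpha s']_+$ for all $s'\le s$, and so
\[
x(t_k+s)\le x(t_k^+)+[v]_+^2/(2\alpha)\le F(t_k^+)\le R .
\]
By (\ref{env}) and (\ref{vel}), we obtain $|r-\varepsilon_0|\le R$ and $|\dot r-\upsilon_0|\le\rho_2$ for all $t\ge t^\circ$.

\emph{Step 5: the command.} Steps 1--4 also apply to $\tilde r$. Therefore
\[
|\tilde r-r|\le R+\tilde R,\qquad |\dot{\tilde r}-\dot r|\le\rho_2+2\gamma T,\qquad |\ddot{\tilde r}|\le U-\alpha/2 .
\]
The two references have the same initial state, so $\xi$ is continuously differentiable at $t^\circ$. Since $|y-1|e^{-y}\le1$ for $y\ge0$, the second derivative of the last term of (\ref{cmd}) is at most $e^{-\kappa s}(12\kappa^2|\eta_0|+4\kappa|\eta_1|)$ in modulus. Differentiating (\ref{cmd}) twice and using (\ref{kappa}) gives
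\[
|\ddot\xi|\le(1-e^{-\kappa s})U+e^{-\kappa s}(U-\alpha/2)+e^{-\kappa s}\alpha/2=U .
\]
Also $\xi-r$ and $\dot\xi-\dot r$ are $O(e^{-\kappa t})$.

\emph{Step 6: the robot.} Let $\mathcal V_i=\frac12\zeta_i^\top\mathcal M_i\zeta_i$. By P1--P3 and (\ref{ctrl}),
\[
\dot{\mathcal V}_i=\zeta_i^\top\big(\tau_i+\tau_{id}-\mathcal G_i-\mathcal M_i\dot\nu_i-\mathcal C_i\nu_i\big)\le-\|\zeta_i\|_2
\]
almost everywhere along any solution. As $\zeta_i(0)=0$, we get $\zeta_i\equiv0$, and then $q_i(0)=\xi_i(0)$ gives $q_i\equiv\xi_i$. This motion is indeed a Filippov solution, because the input that it requires has norm less than $\mathcal K_i$. Steps 4 and 5 now give the theorem.
\end{pf}

\subsection{\sc Analysis of the Attainable Region}

The main result states that no algorithm does better than Theorem \ref{t1}.

\begin{thm}\label{t2}
Let A1--A2 hold with $\gamma_1=\infty$, and let $\gamma<U<\infty$. A pair $(\rho_1,\rho_2)$ is $U$-attainable for robot $i$ if and only if
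\begin{equation}\label{main}
\rho_1\ge\Psi(\rho_2,U),
\end{equation}
where $\Psi$ is given by (\ref{Psi}) with $T=d_ih$. The DCEA attains such pairs for all robots simultaneously.
\end{thm}

\begin{pf}
For sufficiency, apply Theorem \ref{t1} with a minimizing $z$. The messages in (\ref{est}) do not depend on the motions, so each robot can choose its parameters independently.

For necessity, we prove the following statement:
\begin{equation}\label{claim}
\text{if a $(\rho_1,\rho_2,U)$-tracker $\mathcal S$ on $\mathcal P(\infty)$ exists, then }\rho_1\ge\Psi(\rho_2,U).
\end{equation}
With Lemma \ref{l2}, it gives $\rho_1+\epsilon\ge\Psi(\rho_2+\epsilon,U)$ for every attainable pair and every $\epsilon>0$. Lower semicontinuity then yields (\ref{main}).

For $p\in\mathcal P(\infty)$ and $k\ge d$, let $p_k^\pm$ follow $p$ until $t_k-T$ and have acceleration $\pm\gamma$ afterwards. The targets $p$, $p_k^+$ and $p_k^-$ produce the same response $q$ on $[0,t_k]$. Put
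\[
v^\pm(p,k)=\pm\big(\dot p_k^\pm(t_k)-\dot q(t_k)\big),\qquad
z=\inf_{p,\,k}\ \min\{v^+(p,k),v^-(p,k)\}.
\]
Since $v^++v^-=2\gamma T$ and $v^\pm\le\rho_2$, we have $z\in\mathcal Z$.

Fix $p$ and $k$, and let $x(s)=(p_k^+-\mathcal Sp_k^+)(t_k+s)$ for $s\ge0$. Then $-\alpha\le\ddot x\le\beta$. For each integer $j\ge0$ we have $(p_k^+)^+_{k+j}=p_k^+$, so $\dot x(jh)=v^+(p_k^+,k+j)\ge z$. Using this at both ends of a period gives
\[
\dot x(jh+s)\ge\max\{z-\alpha s,\ z-\beta(h-s)\},\qquad 0\le s\le h .
\]
The target $(p_k^+)^-_{k+j+1}$ produces the same response as $p_k^+$ up to $t_{k+j+1}$. At time $t_{k+j}+s$ its velocity is lower than that of $p_k^+$ by $w(s)$. The velocity error bound for this target gives
\begin{equation}\label{branch}
\dot x(jh+s)\ge w(s)-\rho_2 .
\end{equation}
Thus $\dot x\ge\phi$. Also $\dot x(s)\ge v^+(p,k)-\alpha s$ for all $s\ge0$. Since $x\le\rho_1$ at all times, integration gives
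\[
p_k^+(t_k)-q(t_k)+B_z(v^+(p,k))\le\rho_1 .
\]
The symmetric argument gives $q(t_k)-p_k^-(t_k)+B_z(v^-(p,k))\le\rho_1$. Adding the two inequalities,
\[
\gamma T^2+B_z(v^+(p,k))+B_z(v^-(p,k))\le2\rho_1 .
\]
Finally, take a sequence of pairs $(p,k)$ along which the smaller of $v^\pm$ tends to $z$. The larger then tends to $\bar z$. Lower semicontinuity gives $R(z)\le\rho_1$, which proves (\ref{claim}).
\end{pf}

\begin{corollary}\label{c1}
Let $\gamma<U<\infty$.
\begin{enumerate}[1)]
\item $\Psi(\rho_2,U)$ is finite if and only if
\[
\rho_2\ge\rho_2^*:=\gamma h\Big(2d-\frac{U-\gamma}{U+\gamma}\Big).
\]
With $z^*=\gamma h\alpha/\beta$ and $\ell=\ell_{z^*}(2\gamma T-z^*)$,
\[
\Psi(\rho_2^*,U)=\frac{\gamma T^2U+(\gamma T-z^*)^2}{2\alpha}+\frac{\gamma\alpha}{2\beta}\,\ell(h-\ell).
\]
As $U\to\infty$, the pair $(\Psi(\rho_2^*,U),\rho_2^*)$ tends to $(\gamma T^2/2,\ (2d-1)\gamma h)$.
\item For every $\rho_2$,
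\[
\Psi(\rho_2,U)\ge\frac{\gamma T^2U+[\gamma T-\mu h]_+^2}{2\alpha}.
\]
The value $\gamma T^2U/(2\alpha)$ is taken for some $\rho_2$ if and only if $U\ge\gamma\big(2d+\sqrt{4d^2+1}\big)$.
\item For $\rho_2=2\gamma T$, the choice $z=0$ gives $R(0)=\dfrac{\gamma T^2}{2}\,\dfrac{U+\gamma}{U-\gamma}$.
\end{enumerate}
\end{corollary}

\begin{pf}
1) The integral $J_z(h)=\int_0^h\phi$ is strictly increasing in $z$. So finiteness is decided at the left end $z=2\gamma T-\rho_2$ of $\mathcal Z$. There $\bar z=\rho_2$, and (\ref{J}) becomes $J_z(\ell)=z\ell-\gamma\alpha\ell^2/\beta$. The condition $J_z(h)\le0$ is then $z\le z^*$, that is, $\rho_2\ge\rho_2^*$. This also ensures $\mathcal Z\ne\emptyset$. For $\rho_2=\rho_2^*$ only $z^*$ is feasible, and (\ref{Psi}) gives the stated value. For large $U$ we have $h-\ell=2(\gamma T-z^*)/\alpha\to0$, which gives the limit.

2) By (\ref{J}), $J_z(h)\le0$ forces $z\le\mu h$, and the bound follows from (\ref{Psi}). If $\gamma T\le\mu h$, then $z=\gamma T$ is feasible for large $\rho_2$ and has $\ell_z(\bar z)=0$. The inequality $\gamma T\le\mu h$ is the same as $U^2-4d\gamma U-\gamma^2\ge0$.

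3) Here $\phi\le0$, so $B_0(v)=[v]_+^2/(2\alpha)$.
\end{pf}

\subsection{\sc Analysis for Targets of Bounded Speed}

The proof of Theorem \ref{t2} uses targets that accelerate forever. To allow a speed bound, we join copies of a tracker that work in different moving frames. Let $\Psi_1$ denote $\Psi$ for $h=1$ and $T=d$. Rescaling $z$ in (\ref{Psi}) shows that $\Psi(ch,U)=h^2\Psi_1(c,U)$.

\begin{thm}\label{t3}
Let A1--A2 hold with $\gamma(T+2h)\le\gamma_1<\infty$, and let $\gamma<U<\infty$. Put $H=h\lfloor(\gamma_1/\gamma-T)/(2h)\rfloor$. Condition (\ref{main}) is sufficient for $U$-attainability, and
\begin{equation}\label{nec}
\rho_1\ge\Psi\Big(\rho_2+\frac{4\rho_1}{H},\ U+\frac{8\rho_2}{H}+\frac{8\rho_1}{H^2}\Big)
\end{equation}
is necessary. In particular, fix $d,\gamma,\gamma_1,U$ and $c_1,c_2\ge0$. If $c_1\ge\Psi_1(c_2,U)$, then $(c_1h^2,c_2h)$ is $U$-attainable for every $h>0$. Otherwise it is unattainable for all sufficiently small $h$.
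\end{thm}

\begin{pf}
Sufficiency follows from Theorem \ref{t1}, for every $h$. For necessity, let $\mathcal S$ be a $(\rho_1,\rho_2,U)$-tracker on $\mathcal P(\gamma_1)$, and let $p\in\mathcal P(\infty)$. For $j\ge0$ put
\[
\Pi_j(t)=p(jH)+(t-jH)\dot p(jH),\qquad p_j(s)=(p-\Pi_j)(jH+s),\quad 0\le s\le T+2H,
\]
and continue $p_j$ at constant velocity. Since $\gamma(T+2H)\le\gamma_1$, we have $p_j\in\mathcal P(\gamma_1)$. On $[jH,(j+2)H+T]$, the function $y_j(t)=\Pi_j(t)+(\mathcal Sp_j)(t-jH)$ follows $p$ within $(\rho_1,\rho_2)$, and $|\ddot y_j|\le U$.

Let $\omega$ rise from $0$ to $1$ on $[0,H]$, with $\dot\omega(0)=0$ and with $\ddot\omega=4/H^2$ on the first half and $-4/H^2$ on the second. Then $\dot\omega(H)=0$ and $|\dot\omega|\le2/H$. Set $q=y_0$ on $[0,H+T]$. For $j\ge1$ set
\[
q(t)=y_{j-1}(t)+\omega(t-jH-T)\big(y_j(t)-y_{j-1}(t)\big),\qquad jH+T\le t\le(j+1)H+T .
\]
The function $q$ is continuously differentiable. On each of these intervals $|y_j-y_{j-1}|\le2\rho_1$ and $|\dot y_j-\dot y_{j-1}|\le2\rho_2$. Therefore
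\[
|q-p|\le\rho_1,\qquad|\dot q-\dot p|\le\rho_2+\frac{4\rho_1}{H},\qquad|\ddot q|\le U+\frac{8\rho_2}{H}+\frac{8\rho_1}{H^2}.
\]
We have $\Pi_0=0$, and $\Pi_j$ with $j\ge1$ is not used before time $jH+T$. Since $H$ is a multiple of $h$, the restriction of $q$ to $[0,t_k]$ depends only on $p$ on $[0,t_k-T]$. So $p\mapsto q$ is a tracker on $\mathcal P(\infty)$, and (\ref{claim}) gives (\ref{nec}). Lemma \ref{l2} and lower semicontinuity extend (\ref{nec}) to attainable pairs.

Suppose that $(c_1h^2,c_2h)$ is attainable along a sequence $h\to0$. Then $H\to\gamma_1/(2\gamma)$, and (\ref{nec}) reads $c_1\ge\Psi_1(c_2+O(h),U+O(h))$. Lower semicontinuity gives $c_1\ge\Psi_1(c_2,U)$.
\end{pf}

We next remove the acceleration limit, which gives the setting of \cite{Ge}.

\begin{thm}\label{t4}
Let A1--A2 hold with $\gamma T\le\gamma_1<\infty$. Let $E(\rho_2)$ be the infimum of all $\rho_1$ such that $(\rho_1,\rho_2)$ is $\infty$-attainable, and put $\hat\rho=(2d-1)\gamma h$.
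\begin{enumerate}[1)]
\item Always $E(\rho_2)\ge\gamma T^2/2$. If $\rho_2<\gamma T$, then $E(\rho_2)=\infty$.
\item If $\rho_2>\hat\rho$, then $E(\rho_2)=\gamma T^2/2$.
\item If $\gamma T<\rho_2\le\hat\rho$, then
\[
(\hat\rho-\rho_2)\Big(\frac{\gamma_1}{\gamma}-T\Big)\le E(\rho_2)\le(\hat\rho-\rho_2)\frac{\gamma_1}{\gamma}+\frac{\gamma T^2}{2}.
\]
\end{enumerate}
\end{thm}

\begin{pf}
By Lemma \ref{l2}, it suffices to prove the lower bounds for trackers. Two targets equal to $\pm\gamma t^2/2$ on $[0,T]$ produce the same response there. At time $T$ they differ by $\gamma T^2$ in position and by $2\gamma T$ in velocity. This proves 1). Part 2) then follows from Theorem \ref{t1} and Corollary \ref{c1}, part 1), with $U$ large.

For the lower bound in 3), take a target $p$ with velocity $-\gamma_1$ at some sampling time $t_j$. Let it accelerate at $\gamma$ until its velocity is $\gamma_1$, and let $q$ be the response. Consider the periods $[t_k,t_{k+1}]$ with
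\[
2T\le t_{k+1}-t_j\le2\gamma_1/\gamma .
\]
They are consecutive, and there are at least $2(\gamma_1/\gamma-T)/h$ of them. For each one, the target could instead decelerate at $\gamma$ on $[t_{k+1}-T,t_{k+1}]$. This respects the speed bound and leaves $q$ unchanged up to $t_{k+1}$. As in (\ref{branch}), it follows that $(\dot p-\dot q)(t_k+s)\ge w(s)-\rho_2$. So $p-q$ grows by at least $h(\hat\rho-\rho_2)$ in each period. Its total growth is at most $2\rho_1$, which gives the bound.

For the upper bound in 3), note that $d\ge2$. By (\ref{age}), at each $t_k\ge t^\circ$ the robot learns the current state of the delayed target $\varepsilon_0(t-T+h)$. Apply the generator with $d=1$ to that target. Its position and velocity differ from the true ones by at most $(T-h)\gamma_1$ and $(T-h)\gamma$. By Corollary \ref{c1}, as $U\to\infty$ we obtain commands whose ultimate error bounds with respect to the true target tend to
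\[
\big(\gamma h^2/2+(T-h)\gamma_1,\ \gamma T\big).
\]
Combine such a command, with weight $\vartheta\in[0,1]$, and the command used in 2), with weight $1-\vartheta$. The combination has the robot's initial state and acceleration at most $U$, so (\ref{ctrl}) reproduces it. The limits of its error bounds are at most
\[
\big(\gamma T^2/2+\vartheta(T-h)\gamma_1,\ \hat\rho-\vartheta\gamma(T-h)\big).
\]
Letting $\vartheta$ decrease to $(\hat\rho-\rho_2)/(\gamma(T-h))<1$ proves the claim.
\end{pf}

\subsection{\sc Analysis under Irregular Interaction}

We now replace A2 and periodic sampling by the following assumption, where $T>0$ is any known constant.
\begin{enumerate}
\item[(A3)] Robot $i$ receives samples of $(\varepsilon_0,\upsilon_0)$ and knows when each was taken. From its first reception on, its newest sample is at most $T$ old.
\end{enumerate}
Attainability now means that one algorithm meets Definition \ref{d1} for every schedule of receptions that satisfies A3.

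\begin{thm}\label{t5}
Let A1 and A3 hold, and let $\gamma<U<\infty$. A pair is $U$-attainable if
\begin{equation}\label{irr}
\rho_1>\frac{\gamma T^2}{2}\,\frac{U+\gamma}{U-\gamma},\qquad\rho_2>2\gamma T .
\end{equation}
For $\gamma_1=\infty$, the non-strict versions of both inequalities are necessary.
\end{thm}

\begin{pf}
Give the robot an internal clock of period $h=T/N$, with $N$ a positive integer, and put $T'=T+h$. At each tick it records its newest sample. It joins successive records by a motion with acceleration at most $\gamma$ that matches their positions and velocities. Such a motion exists, since the target is one. For definiteness, take the one whose acceleration has the least $L^2$ norm.

This defines a virtual target $\hat p$. By A3, at the tick $t_k$ it is known up to time $t_k-T=t_k-T'+h$. As soon as this time is past the first record, run (\ref{gen})--(\ref{ctrl}) on the states of $\hat p$ at the times $t_k-T$. Use $T'$ in place of $T$, the velocity radius $2\gamma T'$ and $z=0$.

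The motion that follows $\hat p$ up to the newest record, and the true target afterwards, has acceleration at most $\gamma$. So the true position and velocity lie between those of the envelopes, and (\ref{env}) remains valid. The rest of the proof of Theorem \ref{t1} applies to $\hat p$. By Corollary \ref{c1}, part 3), the ultimate errors are at most the right sides of (\ref{irr}) with $T'$ in place of $T$. Taking $N$ large proves sufficiency.

For necessity, a link with period $h=T/d$ and delay $T-h$ satisfies A3 and (\ref{causal}). Lemma \ref{l2} and (\ref{claim}) use the network only through (\ref{causal}). Hence (\ref{main}) holds for every $d$. Let $d\to\infty$ in parts 1) and 2) of Corollary \ref{c1}.
\end{pf}

\begin{remark}\label{r2}
If the two errors are measured in the Euclidean norm, all attainable radii above are multiplied by exactly $\sqrt m$. Sufficiency follows from $\|e\|_2\le\sqrt m\|e\|_\infty$. Necessity follows because Appendix \ref{a2} uses only $\mathbf 1^\top e/m$, whose modulus is at most $\|e\|_2/\sqrt m$.
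\end{remark}

\begin{remark}\label{r3}
The Euclidean position radii in Theorems 2 and 3 of \cite{Ge} are at least $\sqrt m\,h\kappa_1$ and $\sqrt m\,h\kappa_3$, where the constants $\kappa_1,\kappa_3$ defined there are at least $2\gamma_1$. These radii tend to zero only if the gains grow without bound. Theorem \ref{t1} gives a radius of order $h^2$ with $U$ fixed. For $\gamma_1<\infty$ the input is ultimately bounded by $1+\lambda_{iM}\sqrt m\,U+m\lambda_{ic}(\gamma_1+\rho_2)^2+\lambda_{ig}+\lambda_{id}$, which does not grow as $h\to0$. The price is a discontinuous input, the use of $\gamma$ in the generator, and one more number in each message.
\end{remark}

\begin{remark}
The lower bounds allow messages of any size and full knowledge of the graph and the models. They therefore apply to robots driven by the estimators of \cite{Ge,Ald1}. The upper bounds need exact samples of position and velocity, as in \cite{Ge}. The noisy, position-only measurements treated in \cite{Ald1,Hai,Ald2} are not covered.
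\end{remark}

\section{Illustrative Examples}

The values below are computed from the theorems; they are not simulation results.

\begin{example}
The six-robot network of \cite{Ge} has $(d_1,\dots,d_6)=(2,3,1,2,2,2)$. Its target satisfies A1 with $\gamma_1=3$ and $\gamma=1$. Let $h=0.1$. By Remark \ref{r3}, the position radius guaranteed in \cite{Ge}, divided by $\sqrt m$, is at least $0.6$. Theorem \ref{t4} gives the optimal values $0.005$, $0.02$ and $0.045$ for $d=1,2,3$. They are compatible with any velocity radii above $0.1$, $0.3$ and $0.5$, respectively. If robot $2$ must keep its velocity error within $0.4$, its optimal position radius rises to a value between $0.27$ and $0.345$.
\end{example}

\begin{example}
Let $d=1$, $\gamma=1$, $U=3$ and $\gamma_1=\infty$, and normalize $h=1$. Then $\alpha=2$, $\beta=4$ and $\mu=2/3$. Feasible values of $z$ in (\ref{Psi}) lie in $[0,2/3]$ and have $\ell_z(\bar z)=z$. So $\Psi$ is the minimum over these values of
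\[
\frac34+\frac{(1-z)^2}{4}+\frac{z^2}{6}+\frac3{16}\Big[2-\rho_2-\frac z3\Big]_+^2 .
\]
Restoring $h$, the least velocity radius is $3h/2$, and it requires $\rho_1\ge7h^2/8$. The least position radius is $17h^2/20$, reached at $z=3h/5$, and it requires $\rho_2\ge9h/5$. No algorithm minimizes both. By comparison, the estimator (\ref{est}) has worst-case errors $h^2/2$ and $h$.
\end{example}

\section{Conclusion}

For acceleration-limited robots under periodic, noise-free sampled interaction, the attainable position and velocity errors against a target of bounded acceleration have been characterized exactly. The network enters only through the hop distance, and a DCEA built on the sampled braking distance attains the whole region. The same region gives the exact small-$h$ constants for targets of bounded speed. The optimal position error without an acceleration limit, and the region under a bound on the age of the samples, have also been derived. When both $\gamma_1$ and $U$ are finite and $h$ is fixed, the region has only been enclosed between (\ref{main}) and (\ref{nec}).

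\appendix

\section{Proof of Lemma \ref{l1}}\label{a1}

1) For fixed $t$, the integral defining $B_z$ is convex and nondecreasing in $v$, and continuous in $(v,z,\rho_2,U)$. The supremum is therefore convex, nondecreasing and lower semicontinuous. Taking $t=[v]_+/\alpha$ gives the lower bound.

2) Since $\phi(s)\ge z-\alpha s$ for all $s\ge0$, we have $B_z(\max\{v-\alpha h,z\})=B_z(v-\alpha h)$. By periodicity, the left side of 2) is the supremum defining $B_z(v)$ restricted to $t\ge h$.

3) Put $c=\rho_2-\bar z\ge0$. By (\ref{floor}), $g(h-s)=z-\min\{c+2\gamma s,\beta s\}$. For $0\le\ell\le h$ we claim that
\begin{equation}\label{block}
\int_0^\ell\max\{z-\alpha s,\ g(h-\ell+s)\}\,ds
=z\ell-\int_0^\ell\min\{\alpha(\ell-s),\ \beta s,\ c+2\gamma s\}\,ds=J_z(\ell).
\end{equation}
The first equality is the substitution $s\mapsto\ell-s$. The triangle under $\min\{\alpha(\ell-s),\beta s\}$ has its apex at $s=\alpha\ell/(2U)$ and has area $\mu\ell^2$. The apex exceeds the nonnegative line $c+2\gamma s$ by $y=\alpha^2\ell/(2U)-c$. The difference between the triangle and the line has slopes $\alpha$ and $-\beta$. So the part above the line has area $\frac12[y]_+^2(1/\alpha+1/\beta)=[y]_+^2/(4\mu)$. This proves (\ref{block}).

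Taking $\ell=h$ gives $J_z(h)=\int_0^h\phi$. The integrand defining $B_z(v)$ equals $\phi$ for large $s$, and the finiteness criterion follows.

Now let $v\ge z\ge0$ and $J_z(h)\le0$. Up to $t_*=(v-z)/\alpha$ the integrand is $v-\alpha s\ge0$, with integral $(v^2-z^2)/(2\alpha)$. Divide $[t_*,\infty)$ into blocks at the multiples of $h$. The first block has length $\ell_z(v)$, possibly zero, and the others have length $h$. On each block the integrand is the one on the left of (\ref{block}). Hence the largest value of the integral at the start of a block is
\[
A=(v^2-z^2)/(2\alpha)+[J_z(\ell_z(v))]_+ .
\]
At the start of a block the integrand equals $z$, and its slope is never below $-\alpha$. So $B_z(v)\ge A+z^2/(2\alpha)$.

Conversely, while $g<0$ within a block, the integrand is at most $[z-\alpha s]_+$, with $s$ measured from the start of that block. The integral then exceeds its starting value by at most $z^2/(2\alpha)$. Once $g\ge0$, the integral is nondecreasing until the next block starts, so it is at most $A$. Thus $B_z(v)=A+z^2/(2\alpha)$, as claimed.

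4) The sets $\mathcal Z$ are compact, and their endpoints depend continuously on $\rho_2$. Part 1) therefore gives attainment of the infimum. Passing to a convergent subsequence of minimizers gives lower semicontinuity of $\Psi$.

If $\mathcal Z$ contains some $z<0$, it also contains $0$. For the choice $0$ we have $\phi\le0$, so
\[
B_0(0)+B_0(2\gamma T)=(2\gamma T)^2/(2\alpha)\le B_z(\bar z).
\]
Thus negative $z$ can be discarded. For $z\ge0$ with $J_z(h)\le0$, part 3) gives
\[
2R(z)=\gamma T^2+\frac{z^2+\bar z^2}{2\alpha}+[J_z(\ell_z(\bar z))]_+ .
\]
Substituting $z^2+\bar z^2=2\gamma^2T^2+2(\gamma T-z)^2$ yields (\ref{Psi}).
\hfill$\blacksquare$

\section{Proof of Lemma \ref{l2}}\label{a2}

Fix an algorithm that attains $(\rho_1,\rho_2)$, fix the initial states of the robots, and set the disturbances to zero. Consider targets $\varepsilon_0=p\mathbf 1$ that satisfy A1, and call such $p$ admissible. The response $q=\mathbf 1^\top q_i/m$ satisfies (\ref{causal}), $|\ddot q|\le U$, and both ultimate bounds with respect to $p$. Call $t$ a \emph{violation} if $|q-p|>\rho_1+\epsilon$ or $|\dot q-\dot p|>\rho_2+\epsilon$ at time $t$.

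We claim that there are an admissible $p^*$ and an index $k^*\ge1$ such that no admissible target equal to $p^*$ on $[0,t_{k^*}]$ has a violation in $[t_{k^*},\infty)$.

Suppose not, and start from any admissible $p_1$ and $k_1=1$. Given $p_j$ and $k_j$, choose an admissible $p_{j+1}$ that equals $p_j$ on $[0,t_{k_j}]$ and has a violation at a time $s_j\ge t_{k_j}$. Then choose $k_{j+1}$ with $t_{k_{j+1}}>s_j$. The target that equals $p_j$ on $[0,t_{k_j}]$ for every $j$ is admissible. By (\ref{causal}) it has a violation at every $s_j$. Since $s_j\to\infty$, this contradicts the ultimate bounds, and the claim follows.

The property of $(p^*,k^*)$ persists if $p^*$ is continued in any admissible way after $t_{k^*}$ and $k^*$ is increased. So we may assume $\dot p^*(t_{k^*})=0$. For $p\in\mathcal P(\gamma_1)$, let the target follow $p^*$ up to $t_{k^*}$ and equal $p^*(t_{k^*})+p(t-t_{k^*})$ afterwards. With $q$ its response, define
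\[
(\mathcal Sp)(s)=q(t_{k^*}+s)-p^*(t_{k^*}),\qquad s\ge0 .
\]
The claim gives the two error bounds, and (\ref{causal}) gives the second property of a tracker.
\hfill$\blacksquare$

\end{document}
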